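# Connectedness and homotopy type of the set of vector network equilibria under a polyhedral ordering cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set of equilibrium flows of a traffic network whose vector costs are ordered by a pointed polyhedral cone with nonempty interior. Arc costs are separable, continuous and strictly increasing in this order. With one origin–destination pair, the set is contractible on every extension-parallel network. In contrast, the parallel composition of any two acyclic networks that are not extension-parallel carries affine costs for which it is disconnected. Suppose next that each of several pairs has two available paths and that arc flows determine path flows. Then the set is contractible if every arc serves at most two pairs, and it can have the homotopy type of any nonempty finite simplicial complex if an arc may serve three. The negative results hold for every such cone of dimension at least two. As an application, we examine when the gap functions of the associated vector variational inequality vanish at all equilibria.

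**Keywords** Vector network equilibrium problem · Polyhedral cone · Connectedness · Homotopy type · Extension-parallel network · Gap function

**Mathematics Subject Classification** 90B20 · 90C29 · 49J40

## 1 Introduction

Wardrop's principle [15] requires that traffic use only cheapest paths. When paths are judged by several criteria, it requires instead that no used path be dominated by another path with the same origin and destination, see [2,14]. The resulting equilibria are usually not unique, so one wants to know how they fit together. Can any equilibrium be changed into any other through equilibria?

Hung, Novo and Tam [9] formulated this problem for an order given by a polyhedral cone $\mathcal G_A=\{y: Ay\ge 0\}$. They showed that the set $\mathbf E$ of $\mathcal G_A$-equilibria contains the solution set $\mathbf S$ of a vector variational inequality, and they obtained gap functions and error bounds for $\mathbf S$. The inclusion can be strict, because an undominated path need not be cheapest for any weighted sum of the criteria.

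Much is known about the topology of sets such as $\mathbf S$. Lee, Kim, Lee and Yen [10] proved path-connectedness for strongly monotone Lipschitz problems. Yen and Yao [17] proved that bounded solution sets of monotone affine problems are connected, and Hieu [7] studied the number of components when they are unbounded. These results rest on linear scalarization, which does not reach the points of $\mathbf E\setminus\mathbf S$. We know of no earlier description of the topology of $\mathbf E$ in terms of the network.

In this paper we give two sharp answers for separable, continuous and strictly increasing arc costs.

1. With one origin–destination (O-D) pair, $\mathbf E$ is a retract of the polytope of feasible flows on every extension-parallel network, and on some others (Theorem 3.1). When $m\ge2$, where $m$ is the number of criteria, no larger class of acyclic networks closed under parallel composition even guarantees connectedness (Theorem 3.2).
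2. Suppose that every O-D pair has two available paths and that arc flows determine path flows. Then $\mathbf E$ is again a retract if each arc serves at most two pairs (Theorem 3.1). If an arc may serve three pairs and $m\ge 2$, every nonempty finite simplicial complex occurs as $\mathbf E$ up to homotopy, with affine costs (Theorem 3.3).

Several ingredients have precedents. Nonlinear scalarization was applied to vector network equilibria by Chen, Goh and Yang [2], and to connectedness in vector equilibrium problems by Xu and Zhang [16]. Extension-parallel networks were studied for scalar costs in [8,13], and our comparison of two flows on them adapts an argument of Milchtaich [13]. Network conditions for uniqueness under user-specific scalar costs are due to Milchtaich [12] and to Meunier and Pradeau [11], who found a threshold of two routes per arc on rings. Simulating a circuit by equilibrium conditions is familiar from [3], and universality theorems for Nash equilibria appear in [1,4]. In our setting all users face the same costs, and the conditions that can be imposed are one-sided.

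Section 2 fixes the model. The three theorems are proved in Sect. 3. In Sect. 4 we apply them under the hypotheses of [9] and derive two hardness results. Section 5 concludes.

## 2 Preliminaries and notations

For vectors, $y\le y'$ and $y<y'$ are meant in every component, and $t_+=\max\{t,0\}$. Let $A\in\mathbb R^{p\times m}$ have rank $m$ and no zero row, and suppose that $\mathcal G_A=\{y\in\mathbb R^m: Ay\ge0\}$ has nonempty interior. Then $\mathcal G_A$ is pointed and $\operatorname{int}\mathcal G_A=\{y:Ay>0\}$. We write $y\prec y'$ if $y'-y\in\operatorname{int}\mathcal G_A$.

A *network* is a finite directed graph, possibly with parallel arcs, together with a finite set $\mathcal W$ of O-D pairs. Each $w\in\mathcal W$ has a demand $d_w>0$ and a nonempty set $\mathcal P_w$ of available simple paths. An arc *serves* $w$ if it lies on a path of $\mathcal P_w$. The feasible path flows and the arc flows are
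$$
\mathbf H=\Big\{f\ge0:\sum_{k\in\mathcal P_w}f_k=d_w\ \ \forall w\in\mathcal W\Big\},\qquad v_e(f)=\sum_{k\ni e}f_k .
$$
The cost of a path is $\mathcal T_k(f)=\sum_{e\in k}c_e(v_e(f))$. The following hypothesis is in force throughout.

$(\mathcal H_c)$: each $c_e:\mathbb R_+\to\mathbb R^m$ is continuous, and $c_e(s)\prec c_e(t)$ whenever $s<t$.

By *affine costs* we mean $c_e(t)=\alpha_e+t\gamma_e$ with $\alpha_e\in\mathcal G_A$ and $\gamma_e\in\operatorname{int}\mathcal G_A$.

**Definition 2.1** (see [9, Definition 4.1]) A path $l\in\mathcal P_w$ *dominates* $k\in\mathcal P_w$ at $f$ if $\mathcal T_l(f)\prec\mathcal T_k(f)$. A flow $f\in\mathbf H$ is a *$\mathcal G_A$-equilibrium* if $f_k=0$ for every path $k$ that is dominated at $f$. The set of these flows is denoted by $\mathbf E$.

Let $\mathbf S$ be the set of $f\in\mathbf H$ such that
$$
\sum_k(h_k-f_k)\,\mathcal T_k(f)\notin-\operatorname{int}\mathcal G_A\qquad\text{for all }h\in\mathbf H .
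$$
Then $\mathbf S\subset\mathbf E$ by [9, Proposition 4.1].

For continuous scalar path costs $\sigma_k:\mathbf H\to\mathbb R$, a *Wardrop equilibrium* is a flow at which every used path is cheapest in its O-D pair. These flows are the solutions of a variational inequality on the polytope $\mathbf H$, so at least one exists [5, Corollary 2.2.5].

**Remark 2.1** The set $\mathbf S$ is always connected. By separation, it is the union over $\lambda$ in the unit simplex of the Wardrop equilibria for the costs $\langle\lambda,A\mathcal T_k\rangle$. These costs are monotone, so each set in the union is nonempty and convex. It also depends upper semicontinuously on $\lambda$.

**Definition 2.2** Consider a network with one O-D pair.

- (i) It is *laminar* if, for any two arcs, the sets of available paths through them are disjoint or nested.
- (ii) It is *cross-free* if there are no arcs $a,b$ and four available paths that use, respectively, both of them, only $a$, only $b$, and neither.
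- (iii) It is a *two-terminal network* if it is acyclic, every arc lies on a path from the origin to the destination, and all such paths are available.

The *parallel composition* of two-terminal networks is obtained from disjoint copies by identifying the origins and identifying the destinations. It preserves laminarity, and laminar networks are cross-free.

The laminar two-terminal networks are exactly the *extension-parallel* ones [8]. These are built from single arcs by parallel composition and by adding one arc in series. Our proofs use only Definition 2.2.

The next lemma reduces all counterexamples to the cone $\mathbb R^2_+$.

**Lemma 2.1** *Let $m\ge2$. There is an injective linear map $B:\mathbb R^2\to\mathbb R^m$ with $B^{-1}(\mathcal G_A)=\mathbb R^2_+$ and $B^{-1}(\operatorname{int}\mathcal G_A)=\operatorname{int}\mathbb R^2_+$. Hence, if $c_e$ are affine costs for $\mathbb R^2_+$, then $Bc_e$ are affine costs for $\mathcal G_A$ with the same sets $\mathbf E$ and $\mathbf S$.*

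*Proof* Choose a two-dimensional subspace $\Pi$ that meets $\operatorname{int}\mathcal G_A$. Then $\Pi\cap\mathcal G_A$ is a closed pointed two-dimensional cone with relative interior $\Pi\cap\operatorname{int}\mathcal G_A$. Let $B$ send the two unit vectors to generators of its two extreme rays. $\square$

## 3 Main results

We begin with a retraction of $\mathbf H$ onto $\mathbf E$. Fix a reference path $r_w\in\mathcal P_w$ for each $w$, and put
$$
U_k(f)=A\big(\mathcal T_k(f)-\mathcal T_{r_w}(f)\big)\in\mathbb R^p,\qquad k\in\mathcal P_w .
$$
Thus $l$ dominates $k$ at $f$ if and only if $U_l(f)<U_k(f)$. We consider the following property.

$(\mathcal H_U)$: for any distinct $f,g\in\mathbf H$ there are $w\in\mathcal W$ and $k,l\in\mathcal P_w$ with
$$
f_k>g_k,\qquad f_l<g_l,\qquad U_k(f)\ge U_k(g),\qquad U_l(f)\le U_l(g),
$$
where at least one of the last two inequalities is strict in every component.

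**Proposition 3.1** *Under $(\mathcal H_U)$ there is a continuous map $R:\mathbf H\to\mathbf E$ that is the identity on $\mathbf E$.*

*Proof* For $f,g\in\mathbf H$ and $k\in\mathcal P_w$, define
$$
\sigma^f_k(g)=\max_{l\in\mathcal P_w}\ \min_{1\le i\le p}\big(U_k(g)-U_l(f)\big)_i .
$$
This is continuous in $(f,g)$. It has the form $\varphi_{f,w}(U_k(g))$, where $\varphi_{f,w}$ preserves both $\le$ and $<$.

Fix $f$, and suppose that $g\ne g'$ are two Wardrop equilibria for the costs $\sigma^f$. Apply $(\mathcal H_U)$ to $g$ and $g'$. Since $g_k>0$ and $g'_l>0$, we obtain
$$
\sigma^f_k(g)\le\sigma^f_l(g)\le\sigma^f_l(g')\le\sigma^f_k(g')\le\sigma^f_k(g),
$$
and the second or the fourth inequality is strict. This is impossible. So the Wardrop equilibrium is unique, and we call it $R(f)$. The graph of $R$ is closed and $\mathbf H$ is compact, hence $R$ is continuous.

If $l$ dominates $k$ at $g=R(f)$, then $\sigma^f_l(g)<\sigma^f_k(g)$, and so $g_k=0$. Therefore $R(f)\in\mathbf E$.

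Finally, $\sigma^f_k(f)\ge0$ for every $k$, with equality exactly when $k$ is not dominated at $f$. If $f\in\mathbf E$, then $f$ is a Wardrop equilibrium for $\sigma^f$, that is, $R(f)=f$. $\square$

**Theorem 3.1** *Suppose that one of the following conditions holds:*

- (a) *there is one O-D pair and the network is cross-free;*
- (b) *every O-D pair has exactly two available paths, every arc serves at most two O-D pairs, and $f\mapsto (v_e(f))_e$ is injective on $\mathbf H$.*

*Then $(\mathcal H_U)$ holds and $\mathbf E$ is a retract of $\mathbf H$. In particular, $\mathbf E$ is contractible and locally contractible.*

*Proof* By Proposition 3.1 and the convexity of $\mathbf H$, it suffices to verify $(\mathcal H_U)$. Let $f\neq g$ and $h=f-g$.

(a) Let $\mathcal P$ be the set of available paths, $d$ the demand and $r$ the reference path. Write $f(L)=\sum_{k\in L}f_k$. For an arc $e$, let $L_e$ be the set of paths $k$ such that exactly one of $k$ and $r$ uses $e$. No $L_e$ contains $r$, so cross-freeness implies that any two of these sets are disjoint or nested. Moreover,
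$$
U_k(f)=\sum_{e:\,k\in L_e}\hat c_e\big(f(L_e)\big),\qquad 
\hat c_e(t)=\begin{cases}Ac_e(t),& e\notin r,\\ -Ac_e(d-t),& e\in r,\end{cases}\tag{1}
$$
and all components of $\hat c_e$ are strictly increasing.

Let $\mathcal L$ consist of $\mathcal P$, all singletons and the nonempty sets $L_e$. Each non-singleton member of $\mathcal L$ is partitioned by its *children*, the maximal members properly contained in it. Call $L\in\mathcal L$ *balanced* if $h$ does not vanish identically on $L$, while $h(L')=0$ for every $L'\in\mathcal L$ containing $L$. The set $\mathcal P$ is balanced. Let $L$ be a minimal balanced member; it is not a singleton.

If $h$ had sum zero on every child of $L$, one of these children would be balanced. Hence one child has positive sum and another has negative sum. Descending from the first through children with positive sum, we reach a singleton $\{k\}$. Descending from the second through children with negative sum, we reach a singleton $\{l\}$. Thus $h_k>0>h_l$.

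Every member of $\mathcal L$ containing $k$ either contains $L$, and has sum zero, or has positive sum. The same holds for $l$ with negative sums. By (1), $U_k(f)\ge U_k(g)$ and $U_l(f)\le U_l(g)$. Some arc $e$ lies on exactly one of $k$ and $l$. Then $L_e$ contains exactly one of them, so $h(L_e)\ne0$. This makes one of the two inequalities strict.

(b) Denote the paths of the pair $j$ by $j^+$ and $j^-$, and take $r_j=j^-$. Put $\eta_j=h_{j^+}$. Let $\varepsilon_{ej}$ equal $1$ if $e\in j^+\setminus j^-$, $-1$ if $e\in j^-\setminus j^+$, and $0$ otherwise. Then
$$
U_{j^-}=0,\qquad U_{j^+}(f)=\sum_e\varepsilon_{ej}Ac_e(v_e(f)),\qquad v_e(f)-v_e(g)=\sum_j\varepsilon_{ej}\eta_j ,
$$
and the last sum has at most two nonzero terms. Let $J$ be the set of pairs that maximize $|\eta_j|$. It follows that
$$
\eta_j\,\varepsilon_{ej}\big(v_e(f)-v_e(g)\big)\ge0\qquad\text{for all }j\in J\text{ and all }e.\tag{2}
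$$

Suppose that equality always holds in (2). Then every nonzero term $\varepsilon_{ej}\eta_j$ with $j\in J$ is cancelled by the term of another member of $J$, so $\sum_{j\in J}\varepsilon_{ej}\eta_j=0$ for all $e$. The flow that agrees with $f$ on $J$ and with $g$ elsewhere then has the same arc flows as $g$. This contradicts injectivity.

Hence (2) is strict for some $j\in J$ and some $e$, which gives $\eta_j\big(U_{j^+}(f)-U_{j^+}(g)\big)>0$. Take $(k,l)=(j^+,j^-)$ if $\eta_j>0$, and $(k,l)=(j^-,j^+)$ otherwise. $\square$

Even on parallel arcs, $\mathbf E$ can be nonconvex and larger than $\mathbf S$.

**Example 3.1** Take three parallel arcs, demand $1$, the cone $\mathbb R^2_+$ and
$$
c_1(t)=(t,\,3+t),\qquad c_2(t)=(4+t,\,t),\qquad c_3(t)=(\tfrac92+t,\,\tfrac32+t).
$$
Only the second path can dominate another, and it can dominate only the third. Hence $\mathbf E=\{f\in\mathbf H: f_3\le(f_2-\frac12)_+\}$, which is a triangle with a protruding segment. The equilibrium $f=(0,\frac34,\frac14)$ is not in $\mathbf S$, since $\frac14\mathcal T_1(f)+\frac34\mathcal T_2(f)<\mathcal T_3(f)$.

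We now turn to networks that are not laminar. A *bypass* of a path $P$ is a path that joins two vertices of $P$ and has no arc and no inner vertex on $P$. It *skips* the arcs of $P$ between its ends.

**Lemma 3.1** *A two-terminal network that is not laminar contains an available path $P$, arcs $a,b$ of $P$, and bypasses $\pi_a,\pi_b$ of $P$ with the following properties. The bypass $\pi_a$ skips $a$ but not $b$, the bypass $\pi_b$ skips $b$ but not $a$, and the two have no common arc or inner vertex.*

*Proof* By acyclicity, any path meets the vertices of $P$ in their order on $P$. So a path that joins two vertices of $P$ and misses an arc of $P$ between them contains a bypass skipping that arc.

Suppose first that some vertex $z$ has two different paths from the origin and two different paths to the destination. Let $P$ be the concatenation of one of each. The other two paths contain a bypass skipping an arc $a$ before $z$ and a bypass skipping an arc $b$ after $z$. By acyclicity, these have no common arc or inner vertex.

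Now suppose that there is no such vertex. Since the network is not laminar, there are arcs $a,b$, a path $P$ through both, and two paths through only $a$ and only $b$. Say that $a$ precedes $b$. The part after $a$ of the path through only $a$ contains a bypass $\pi_b$. The part before $b$ of the path through only $b$ contains a bypass $\pi_a$. These skip the required arcs.

A common inner vertex of $\pi_a$ and $\pi_b$ could be reached from the origin both with and without $a$, and could reach the destination both with and without $b$. This has been excluded. A common arc would then force $\pi_a=\pi_b$, which is false. $\square$

**Theorem 3.2** *Let $m\ge2$, and let $G$ and $G'$ be two-terminal networks that are not laminar. On their parallel composition there are affine costs and a demand for which $\mathbf E$ is disconnected.*

*Proof* By Lemma 2.1 we may use the cone $\mathbb R^2_+$. Apply Lemma 3.1 to $G$. The subnetwork $P\cup\pi_a\cup\pi_b$ has at most four paths from the origin to the destination:

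- path 1 uses $\pi_b$ and $a$;
- path 2 uses $\pi_a$ and $b$;
- path 3 is $P$;
- path 4, if it exists, uses both bypasses.

Give $a$ and $b$ the cost $(t,10)$. Give one arc of $\pi_b$ the cost $(19,6)$, one arc of $\pi_a$ the cost $(19,5)$, and the other arcs of the subnetwork the cost $0$. Give the remaining arcs of $G$ the cost $(40,40)$. Do the same in $G'$ with the two coordinates exchanged, and mark its objects with primes. Then
$$
\begin{aligned}
&\mathcal T_1=(19+v_a,16),&&\mathcal T_2=(19+v_b,15),&&\mathcal T_3=(v_a+v_b,20),&&\mathcal T_4=(38,11),\\
&\mathcal T_{1'}=(16,19+v_{a'}),&&\mathcal T_{2'}=(15,19+v_{b'}),&&\mathcal T_{3'}=(20,v_{a'}+v_{b'}),&&\mathcal T_{4'}=(11,38),
\end{aligned}\tag{3}
$$
and every other path costs at least $(40,40)$. Let the demand be $7/2$. Add $\tau t(1,1)$ to every arc cost, with $\tau>0$ so small that no coordinate of a path cost increases by more than $0.01$ on $\mathbf H$. The costs are now affine in the sense of Sect. 2.

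Since $v_a+v_b\le7$ and $v_{a'}+v_{b'}\le7$, every path other than $1,2,3,1',2',3'$ is dominated by $3$ or $3'$ at every flow. So on $\mathbf E$ we have $v_a=f_1+f_3$ and $v_b=f_2+f_3$, and similarly in $G'$. Consider the continuous function
$$
\mu(f)=\min\{f_1,f_2,f_{1'},f_{2'}\}.
$$

Let $f\in\mathbf E$ with $\mu(f)>0$. Path $3'$ dominates neither $1$ nor $2$, although it is cheaper in the second coordinate. By (3), $v_a,v_b\le1.01$. In the same way, $v_{a'},v_{b'}\le1.01$. Hence
$$
f_1\ge\tfrac72-v_b-v_{a'}-v_{b'}\ge0.47,
$$
and the same bound holds for $f_2$, $f_{1'}$ and $f_{2'}$. Thus $\mu$ takes no value in $(0,0.47)$ on $\mathbf E$.

The flow that uses only path 3 is an equilibrium, because this path then has the smallest first coordinate. Here $\mu=0$.

Now take $f_1=f_{1'}=0.85$ and $f_2=f_{2'}=0.9$. The values (3) for the paths $3,2',1',1,2,3'$ are
$$
(1.75,20),\ (15,19.9),\ (16,19.85),\ (19.85,16),\ (19.9,15),\ (20,1.75).
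$$
The first coordinates increase and the second decrease, in steps of at least $0.05$. So none of these six paths dominates another. By transitivity, no other path dominates one of them. This flow is therefore an equilibrium with $\mu=0.85$, and $\mathbf E$ is disconnected. $\square$

Theorems 3.1 and 3.2 give the following characterization.

**Corollary 3.1** *Let $m\ge2$. For a two-terminal network $G$, the following are equivalent:*

- (i) *$G$ is laminar;*
- (ii) *on any parallel composition of copies of $G$, the set $\mathbf E$ is contractible for all demands and all costs satisfying $(\mathcal H_c)$;*
- (iii) *on the parallel composition of two copies of $G$, the set $\mathbf E$ is connected for all demands and all affine costs.*

**Remark 3.1** The second copy cannot be omitted. The directed Wheatstone network is not laminar, but it has only three paths and is therefore cross-free. One copy always has a contractible equilibrium set, while two copies in parallel need not have a connected one.

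Next we show that the bound of two O-D pairs per arc in Theorem 3.1(b) is sharp. We say that a network is *of type 3* if every O-D pair has exactly two available paths, every arc serves at most three pairs, and every available path has an arc that lies on no other available path. The last condition implies that arc flows determine path flows.

Let $\mathcal W$ be a finite set, divided into two classes $\mathcal W_1$ and $\mathcal W_2$. We impose the following condition on a matrix $M\in\mathbb R^{\mathcal W\times\mathcal W}$.

$(\mathcal H_M)$: $M_{jk}=0$ whenever $j$ and $k$ lie in the same class, and each row either satisfies $\sum_k|M_{jk}|\le\frac34$ or has exactly two nonzero entries, both equal to $\frac34$.

For $\beta\in\mathbb R^{\mathcal W}$, define
$$
Z(M,\beta)=\big\{z\in[0,1]^{\mathcal W}: z_j\le\big(\beta_j+(Mz)_j\big)_+\ \ \forall j\in\mathcal W\big\}.
$$

**Lemma 3.2** *Assume $(\mathcal H_M)$. There is a network of type 3, with O-D pairs $\mathcal W$, paths $j^\pm$, unit demands and affine costs for $\mathbb R^2_+$, such that $f\mapsto z=(f_{j^+})_j$ is a homeomorphism from $\mathbf E$ onto $Z(M,\beta)$. If $\beta\le0$, then $\mathcal T_{j^+}-\mathcal T_{j^-}\in\mathbb R^2_+$ at $z=0$ for all $j$.*

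*Proof* Let $\mathcal X$ be the set of vectors in $\{0,\pm1\}^{\mathcal W}$ with one, two or three nonzero entries, and let $\mathbf 1_j$ be the $j$th unit vector. For $i=1,2$ we construct weights $\omega^i_\varepsilon>0$ such that the matrix
$$
J^i=\sum_{\varepsilon\in\mathcal X}\omega^i_\varepsilon\,\varepsilon\varepsilon^\top
$$
satisfies
$$
(J^iz)_j=z_j-(Mz)_j\qquad\text{for all }j\in\mathcal W_i .\tag{4}
$$

Start with zero weights, and let $j\in\mathcal W_i$.

- If $\sum_k|M_{jk}|\le\frac34$, give the weight $|M_{jk}|$ to $\mathbf 1_j-\operatorname{sign}(M_{jk})\mathbf 1_k$ for each $k$ with $M_{jk}\ne0$. Give the weight $\frac34-\sum_k|M_{jk}|$ to $\mathbf 1_j$.
- If the row has the two entries $M_{jk}=M_{jk'}=\frac34$, give the weight $\frac34$ to $\mathbf 1_j-\mathbf 1_k-\mathbf 1_{k'}$.

Each of these vectors has $j$ as its only nonzero position in $\mathcal W_i$. At this point, therefore, $(J^iz)_j=\frac34z_j-(Mz)_j$ for $j\in\mathcal W_i$. By symmetry under sign changes and permutations, $\sum_{\varepsilon\in\mathcal X}\varepsilon\varepsilon^\top$ is a positive multiple of the identity. Adding a suitable positive constant to all weights gives (4).

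For each $\varepsilon\in\mathcal X$ with at least two nonzero entries, create an arc with slope $(\omega^1_\varepsilon,\omega^2_\varepsilon)$. Make these arcs vertex-disjoint and order them linearly. Give each $j$ its own origin and destination. The path $j^\pm$ runs in order through the arcs with $\varepsilon_j=\pm1$. It joins them to each other and to its terminals by new private arcs, which share the slope $(\omega^1_{\pm\mathbf 1_j},\omega^2_{\pm\mathbf 1_j})$ equally. Only the paths $j^\pm$ are available, so the network is of type 3.

The flow on the arcs associated with $\varepsilon$ equals $\langle\varepsilon,z\rangle$ plus a constant. Hence
$$
\mathcal T^i_{j^+}-\mathcal T^i_{j^-}=(J^iz)_j+\kappa^i_j ,
$$
where the superscript $i$ denotes the coordinate. The constants $\kappa^i_j$ can be chosen freely by adding nonnegative constants on private arcs. For $j\in\mathcal W_i$, take $\kappa_j^i=-\beta_j$. For $j\notin\mathcal W_i$, take $\kappa^i_j$ so large that the difference is positive on $[0,1]^{\mathcal W}$.

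Then $j^-$ is never dominated. By (4), $j^+$ is dominated exactly when $z_j>\beta_j+(Mz)_j$. Both assertions follow. $\square$

A *literal* on $[0,1]^n$ is a function of the form $x_j$, $1-x_j$ or $x_j-x_{j'}$. A *clause* is a nonempty finite set of literals. For a nonempty finite family $\Phi$ of clauses, let
$$
K_\Phi=\{x\in[0,1]^n:\ \text{every clause of }\Phi\text{ contains a literal }\ell\text{ with }\ell(x)=1\}.
$$

**Lemma 3.3** *From $\Phi$ one can construct in polynomial time a matrix $M$ satisfying $(\mathcal H_M)$ and a vector $\beta$, both rational, such that $Z=Z(M,\beta)$ is homotopy equivalent to $K_\Phi\cup\{0\}$.*

*If all literals of $\Phi$ vanish at $0$, then $\beta\le0$, the point $0$ is isolated in $Z$, and $Z\setminus\{0\}$ is homotopy equivalent to $K_\Phi$.*

*Proof* Let $q$ be the number of clauses. Choose the least $s$ such that $\Lambda=(3/2)^s$ is at least $2q$ and at least $24|C|$ for every $C\in\Phi$. Below, "bounded by $\alpha$" means that the coordinate is at most $\alpha_+$.

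An *amplifier with input $\alpha$* consists of $s+1$ layers of two coordinates each. Both coordinates of its first layer are bounded by $\alpha$. Both coordinates of any later layer are bounded by $\frac34$ times the sum of the preceding layer. Since all coordinates lie in $[0,1]$, the largest value in its last layer is $\min\{1,\Lambda\alpha_+\}$.

The system has the following coordinates and bounds.

1. There are coordinates $x_1,\dots,x_n$.
2. For each $C\in\Phi$ and $\ell\in C$, a coordinate $y_{C,\ell}$ is bounded by $\frac14(\ell(x)-\frac23)$.
3. For each $C\in\Phi$, there is an amplifier with input $\frac1{2|C|}\sum_{\ell\in C}y_{C,\ell}$. Let $u_C$ be one coordinate of its last layer.
4. There is one amplifier with input $\frac1{2q}\big(\sum_Cu_C-q+1\big)$.
5. Each $x_j$ is bounded by $\frac34$ times the sum of the last layer of the amplifier in item 4.

The coordinates form $2s+4$ layers in cyclic order, and each bound involves only the preceding layer. Dividing the layers by parity gives $(\mathcal H_M)$.

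Call the coordinates other than $x$ *auxiliary*. Let $\zeta(x)$ be obtained by giving them, layer by layer, the largest values that their bounds allow in $[0,1]$. The map $\zeta$ is continuous. The resulting values of $u_C$ and of the last layer are
$$
u_C(x)=\min\Big\{1,\frac{\Lambda}{8|C|}\sum_{\ell\in C}\big(\ell(x)-\tfrac23\big)_+\Big\},\qquad
\sigma(x)=\min\Big\{1,\frac\Lambda{2q}\Big(\sum_Cu_C(x)-q+1\Big)_+\Big\}.\tag{5}
$$

All bounds are nondecreasing in the auxiliary coordinates. Starting from a point of $Z$, we can therefore raise the auxiliary layers one after another, each linearly to its value in $\zeta(x)$, without leaving $Z$. This is a deformation retraction of $Z$ onto the graph of $\zeta$ over
$$
X=\{x\in[0,1]^n: x_j\le\tfrac32\sigma(x)\ \ \forall j\}.
$$
Since $\sigma=1$ on $K_\Phi$, the set $X$ contains $K_\Phi\cup\{0\}$. We show that this inclusion is a homotopy equivalence.

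Apply to each coordinate of $x$ the continuous function that equals $0$ on $[0,\frac13]$, equals $1$ on $[\frac23,1]$ and is affine in between. Call the result $\rho(x)$, and put
$$
x^\theta=(1-\theta)x+\theta\rho(x),\qquad 0\le\theta\le1 .
$$
For each kind of literal, $\ell(x)>\frac23$ implies $\ell(\rho(x))=1$. In particular, the homotopy $x^\theta$ keeps $K_\Phi$ inside itself. It also fixes $0$.

Let $x\in X\setminus\{0\}$. Then $\sigma(x)>0$, so $\sum_Cu_C(x)>q-1$, and thus $u_C(x)>0$ for every $C$. Every clause therefore contains a literal with $\ell(x)>\frac23$. It follows that $\rho(x)\in K_\Phi$ and
$$
\sum_{\ell\in C}\big(\ell(x^\theta)-\tfrac23\big)_+\ge(1-\theta)\sum_{\ell\in C}\big(\ell(x)-\tfrac23\big)_++\frac\theta3 .
$$
For $c>0$, the function $t\mapsto\min\{1,ct\}$ is concave and nondecreasing. Using this twice in (5), together with the choice of $\Lambda$ and the inequality $\sum_Cu_C(x)-q+1>0$, we get
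$$
u_C(x^\theta)\ge(1-\theta)u_C(x)+\theta,\qquad \sigma(x^\theta)\ge(1-\theta)\sigma(x)+\theta .
$$
Consequently $x^\theta_j\le\frac32(1-\theta)\sigma(x)+\theta\le\frac32\sigma(x^\theta)$, that is, $x^\theta\in X$. Thus $\rho$ is a homotopy inverse of the inclusion.

Suppose finally that all literals vanish at $0$. Then $\beta\le0$ by inspection, and $\zeta(0)=0$. So $z=0$ is the only point of $Z$ with $x=0$. Every other point of $Z$ has a literal, and hence a coordinate $x_j$, larger than $\frac23$. Therefore $0$ is isolated, and the homotopies above restrict to its complement. $\square$

**Theorem 3.3** *Let $m\ge2$, and let $K$ be a nonempty finite simplicial complex. There is a network of type 3 with affine costs for which $\mathbf E$ is homotopy equivalent to $K$.*

*Proof* Let $1,\dots,n$ be the vertices of $K$. Let $\Phi$ consist of the clause $\{x_1,\dots,x_n\}$ and, for each nonempty vertex set $N$ that is not a face of $K$, the clause $\{1-x_j:j\in N\}$. Then
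$$
K_\Phi=\{x\in[0,1]^n:\ \max_jx_j=1\text{ and the support of }x\text{ is a face of }K\}.\tag{6}
$$
The map $x\mapsto x/\sum_jx_j$ is a homeomorphism from this set onto $K$. After the substitution $x_1\mapsto1-x_1$ in all literals, the set $K_\Phi$ contains $0$. Now apply Lemmas 3.3, 3.2 and 2.1. $\square$

## 4 Application to gap functions for the network problem

The gap functions in [9, Sect. 4] vanish exactly on $\mathbf S$. They are therefore gap functions for the equilibrium problem itself exactly when $\mathbf E=\mathbf S$. The error bounds there assume that $A$ has positive row sums. For such $A$, their hypotheses $(\mathcal H_T)_1$ and $(\mathcal H_T)_2$ are equivalent to the following two conditions.

$(\mathcal H_1)$: some flow $f^*\in\mathbf H$ is a Wardrop equilibrium for each of the $p$ scalar costs $(A\mathcal T_k)_i$.

$(\mathcal H_2)$: each of the $p$ maps $f\mapsto\big((A\mathcal T_k(f))_i\big)_k$ is strongly monotone on $\mathbf H$.

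Together they force $\mathbf S=\{f^*\}$. Indeed, $f^*\in\mathbf S$, and for $f\ne f^*$ we have
$$
\sum_k(f^*_k-f_k)A\mathcal T_k(f)<\sum_k(f^*_k-f_k)A\mathcal T_k(f^*)\le0 .
$$
Whether $f^*$ is also the only equilibrium depends on the network.

**Theorem 4.1**

- (i) *Under $(\mathcal H_1)$ and condition* (a) *or* (b) *of Theorem 3.1, we have $\mathbf E=\mathbf S=\{f^*\}$.*
- (ii) *Let $m\ge2$, and let $K$ be a nonempty finite simplicial complex. There is a network of type 3 with affine costs satisfying $(\mathcal H_1)$ and $(\mathcal H_2)$ such that $f^*$ is isolated in $\mathbf E$ and $\mathbf E\setminus\mathbf S$ is homotopy equivalent to $K$.*

*Proof* (i) Let $f\ne f^*$, and apply $(\mathcal H_U)$ with $g=f^*$. Since $f^*_l>0$, hypothesis $(\mathcal H_1)$ gives $U_k(f^*)\ge U_l(f^*)$. Hence
$$
U_k(f)-U_l(f)>U_k(f^*)-U_l(f^*)\ge0 .
$$
The path $k$ is used and dominated at $f$, so $f\notin\mathbf E$. Since $f^*\in\mathbf S\subset\mathbf E$, the claim follows.

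(ii) Start from the family $\Phi$ in (6). Add a variable $x_0$ and the clause $\{x_0\}$, and replace every literal $1-x_j$ by $x_0-x_j$. This changes $K_\Phi$ into $\{1\}\times K_\Phi$, and all literals now vanish at $0$. Apply Lemmas 3.3, 3.2 and 2.1, and let $f^*$ correspond to $z=0$.

At $f^*$ we have $\mathcal T_{j^+}-\mathcal T_{j^-}\in\mathcal G_A$ for all $j$, which is $(\mathcal H_1)$. All slopes $A\gamma_e$ are positive and arc flows determine path flows, which gives $(\mathcal H_2)$. The last assertion of Lemma 3.3 completes the proof. $\square$

The construction is polynomial in the size of $\Phi$, so it also yields hardness results. We use the following theorem of Gopalan, Kolaitis, Maneva and Papadimitriou [6]. Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether one can be changed into the other by flipping one variable at a time through satisfying assignments.

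**Theorem 4.2** *Consider networks of type 3 with rational affine costs, unit demands and the cone $\mathbb R^2_+$, satisfying $(\mathcal H_1)$ and $(\mathcal H_2)$.*

- (i) *It is coNP-hard to decide whether $\mathbf E=\mathbf S$.*
- (ii) *It is PSPACE-hard to decide whether two given equilibria lie in the same connected component of $\mathbf E$.*

*Proof* Take a 3-CNF formula, and delete the clauses that contain a variable together with its negation. Encode its literals by $x_j$ and $x_0-x_j$, and add the clause $\{x_0\}$. For the resulting family $\Phi$, the set $K_\Phi$ is a union of faces of $\{1\}\times[0,1]^n$. Its vertices are the satisfying assignments.

An edge of this cube lies in $K_\Phi$ exactly when both ends do. Indeed, if both ends satisfy a clause, then the clause has a true literal that does not involve the flipped variable. So the components of $K_\Phi$ correspond to the classes of satisfying assignments under single flips.

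Lemmas 3.3 and 3.2 produce in polynomial time a network as in the proof of Theorem 4.1(ii), with $\mathbf E\setminus\mathbf S$ homotopy equivalent to $K_\Phi$. Thus $\mathbf E=\mathbf S$ if and only if the formula is unsatisfiable, which proves (i).

The homotopy equivalence sends a satisfying assignment $x$ to the equilibrium $(x,\zeta(x))$, which is computable in polynomial time. Since $f^*$ is isolated, (ii) follows from the cited theorem. $\square$

## 5 Conclusions

For separable, continuous and strictly increasing costs, the solution set of the vector variational inequality is always connected, while the topology of the full equilibrium set depends on the network. For $m\ge2$ we have located two thresholds, neither of which depends on the cone. Among two-terminal networks, the extension-parallel ones form the largest class closed under parallel composition on which the equilibrium set is always connected, and on them it is contractible. With two available paths per O-D pair and path flows determined by arc flows, two pairs per arc guarantee contractibility, and three allow every finite homotopy type.

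Two questions remain open. We have not classified the individual two-terminal networks on which $\mathbf E$ is always connected: some are covered by neither Theorem 3.1 nor Theorem 3.2. Also, Theorem 3.3 uses several O-D pairs with prescribed available paths, and we do not know whether it holds for two-terminal networks.
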